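# A Sharp Threshold for Sample-Efficient Reinforcement Learning in POMDPs with Linear Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov decision process (MDP) whose transition kernel is linear in $d$ unknown parameters can be learned from a number of episodes polynomial in $d$ and the horizon, however large its state and action spaces are. For partially observable MDPs (POMDPs), existing guarantees with linear function approximations also require a low-rank structure. We determine when linearity and undercompleteness suffice on their own. Suppose that the transition and emission kernels are linear in $d_s$ and $d_o$ parameters, and that a known operator inverts every candidate emission kernel up to error $\alpha$. We prove a threshold at $\alpha=d_o^{-1/2}$. For any fixed $c>0$, if $\alpha\le d_o^{-1/2-c}$, an optimistic algorithm reaches any accuracy with polynomially many episodes, independently of the rank and of the numbers of states, observations, and actions. If $\alpha=d_o^{-1/2+c}$, every algorithm can need $\exp(d_o^{\Omega(1)})$ episodes, even with two actions, constant accuracy, and exact realizability. In particular, undercomplete linear POMDPs are exponentially hard even when each observation equals the latent state with probability $1-d_o^{-1/5}$.

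## 1 Introduction

Linear function approximation is the basic setting in which reinforcement learning provably generalizes across states and actions. If the transition kernel of an MDP is an unknown linear combination of $d$ known kernels, the sample complexity depends only on $d$, the horizon, and the accuracy (Ayoub et al., 2020; Zhou et al., 2021). The known kernels may have any rank, and there may be infinitely many actions.

Under partial observation, learning is exponentially hard in general (Krishnamurthy et al., 2016). The standard remedy is undercompleteness, which asks that the emission kernel have a bounded left inverse. Jin et al. (2020) show that it suffices in the tabular case. Cai, Yang, and Wang (2022) ask whether the linear theory of MDPs carries over as well, and obtain a polynomial bound for infinite state and observation spaces. Their assumption, however, places all state distributions in one low-dimensional space. It excludes general linear mixture MDPs, and their bound grows with the number of actions. This leaves a basic question open: *is an undercomplete POMDP learnable whenever its kernels are linear in a few parameters?*

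We show that the answer is no, and we locate the point at which it becomes yes. The deciding quantity is how accurately the agent can invert the emission kernel before seeing any data. Call this calibration error $\alpha$, and let $d_o$ be the number of emission parameters.

- **Below $d_o^{-1/2}$, linearity suffices.** The sample complexity is polynomial with no assumption on the rank or on the action space. There is no error floor, so the target accuracy may be far smaller than $\alpha$. For $\alpha=0$, which includes every known undercomplete emission kernel, the rate is $\tilde O(1/\varepsilon^2)$.
- **Above $d_o^{-1/2}$, it does not.** We construct exactly realizable instances in which all observations before the final reward are independent of the unknown parameter. With a somewhat larger but still polynomially small $\alpha$, these observations almost always equal the latent state.

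The upper bound expands the finite-memory Bellman operator of Cai et al. (2022) as a power series in the emission parameters. Each additional degree gains a factor $\alpha$ in accuracy and loses a factor $\sqrt{d_o}$ in extrapolation across policies. The lower bound shows that this tradeoff is intrinsic. The latent state stores a hash seed, from which a linear transition kernel recomputes the agent's progress in a combination lock. The dynamics avoid the few seeds on which the hash errs, and the observation noise puts exactly those seeds back.

### 1.1 Related Work

Polynomial guarantees are known for tabular undercomplete and weakly revealing POMDPs (Jin et al., 2020; Liu et al., 2022). They extend to low-rank POMDPs and predictive state representations (Cai et al., 2022; Zhan et al., 2023; Chen et al., 2023; Liu et al., 2023), with bounds that grow with the rank and the number of actions. The framework of Liu et al. (2023) also covers fully observable models of high rank. Uehara et al. (2022) allow continuous actions in models such as linear quadratic Gaussian control, under a low bilinear rank. To our knowledge, the case of general linear transition and emission kernels has not been settled in either direction.

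Our upper bound builds on this line of work. The operators in Section 3.1 are those of Cai et al. (2022), which descend from observable operator models (Jaeger, 2000). Lemma 3.1 is the stability argument of Liu et al. (2022) and Chen et al. (2023), and the algorithm is standard optimistic elimination. What is new is that the potential argument runs over polynomials in the parameters, rather than over beliefs.

Two kinds of lower bounds are closest to ours. Amortila et al. (2024) show that many tractable latent MDP classes become intractable under rich observations. Their decoders range over an arbitrary class, whereas our emission kernels are linear and nearly known. Du et al. (2020) and Lattimore et al. (2020) show that misspecification of a linear model can be amplified by $\sqrt d$. The same geometry underlies our threshold, but our instances have no misspecification: the noise that conceals the lock is itself part of the linear model. We also use the idea of locating the first difference of two strings by noisy search (Feige et al., 1994), and the seed reduction of Newman (1991).

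### 1.2 Notation

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_1$ is the $\ell^1$-norm, and $\|\cdot\|$ is the operator norm it induces. The notation $\tilde O$ hides logarithmic factors. For a linear space $V$ of functions that contains the constants, $V^t$ is the span of all products of $t$ members of $V$. Its dimension is at most $(\dim V)^t$.

## 2 Preliminaries

### 2.1 Reinforcement Learning for POMDPs

We consider episodic POMDPs with horizon $H$. The state, observation, and action spaces $\mathcal S,\mathcal O,\mathcal A$ are finite or countably infinite, and may depend on the step. A model $\theta$ specifies the law $\mathcal T_0^\theta$ of $s_1$, transition kernels $\mathcal T_h^\theta(s_{h+1}\mid s_h,a_h)$ for $h\in[H-1]$, and emission kernels $\mathcal E_h^\theta(o_h\mid s_h)$ for $h\in[H]$. The agent sees only the observations and earns known rewards $r(o_h,a_h)\in[0,1]$.

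A policy selects $a_h=\pi(o_{1:h})$. Let $P_h^{\theta,\pi}$ be the law of $o_{1:h}$, let $P^{\theta,\pi}=P_H^{\theta,\pi}$, and let $J(\theta,\pi)$ be the expected total reward. The agent knows a candidate set $\Theta$ that contains the true model $\theta^*$. A policy $\pi$ is $\varepsilon$-optimal if $J(\theta^*,\pi)\ge\sup_{\pi'}J(\theta^*,\pi')-\varepsilon$.

### 2.2 Linear Function Approximations

**Assumption 2.1** (Linear Kernels). There are known feature maps $\psi_h$ and $\phi_h$, with values in $\mathbb R^{d_s}$ and $\mathbb R^{d_o}$, such that every $\theta\in\Theta$ satisfies
$$\mathcal T_h^\theta(s'\mid s,a)=\langle\theta_h^{\mathcal T},\psi_h(s,a,s')\rangle,\qquad \mathcal E_h^\theta(o\mid s)=\langle\theta_h^{\mathcal E},\phi_h(s,o)\rangle .$$
For $\mathcal T_0^\theta$, the arguments $(s,a)$ are absent.

Equivalently, the candidate kernels at each step span spaces of dimension at most $d_s$ and $d_o$. After a change of basis, we may take the coordinates of $\psi_h$ and $\phi_h$ to be candidate kernels themselves.

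Define the emission operator $(\mathbb O_h^\theta f)(o)=\sum_s\mathcal E_h^\theta(o\mid s)f(s)$.

**Assumption 2.2** (Calibrated Undercompleteness). There are $\gamma\ge1$, $\alpha\in[0,1/2]$, and linear operators $\mathbb Z_h:\ell^1(\mathcal O)\to\ell^1(\mathcal S)$ such that, for all $h\in[H]$ and $\theta\in\Theta$,
$$\|\mathbb Z_h\|\le\gamma,\qquad\|I-\mathbb Z_h\mathbb O_h^\theta\|\le\alpha .$$

Every candidate is then undercomplete in the usual sense, because
$$\mathbb Z_h^\theta=\sum_{t\ge0}(I-\mathbb Z_h\mathbb O_h^\theta)^t\,\mathbb Z_h \tag{2.1}$$
is a left inverse of $\mathbb O_h^\theta$ with norm at most $2\gamma$. Section A gives examples. Neither our class nor that of Cai et al. (2022) contains the other: theirs needs low rank and finitely many actions, but no calibration.

## 3 Algorithm

Section 3.1 introduces the operators behind the analysis. Section 3.2 describes the estimator, and Section 3.3 gives the algorithm.

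### 3.1 Finite-Memory Bellman Operators as Polynomials

For $h\in[H-1]$, define $\mathbb F_h^{\theta,\pi}:\ell^1(\mathcal O^h)\to\ell^1(\mathcal O^{h+1})$ by
$$(\mathbb F_h^{\theta,\pi}f)(o_{1:h+1})=\sum_{s,s'}\mathcal E_{h+1}^\theta(o_{h+1}\mid s')\,\mathcal T_h^\theta\big(s'\mid s,\pi(o_{1:h})\big)\,\mathcal E_h^\theta(o_h\mid s)\,\big(\mathbb Z_h^\theta f(o_{1:h-1},\cdot)\big)(s). \tag{3.1}$$
Set $P_0^{\theta,\pi}=1$, and let $\mathbb F_0^{\theta,\pi}$ be the linear map that sends $1$ to $P_1^{\theta,\pi}$. The error of $\theta$ at step $h$ is
$$e_h(\theta,\pi)=\big\|\mathbb F_h^{\theta,\pi}P_h^{\theta^*,\pi}-P_{h+1}^{\theta^*,\pi}\big\|_1 .$$
The next lemma compares these errors with the error in the trajectory law under the same policy. No exploratory actions are involved.

**Lemma 3.1.** Let $\Delta(\theta,\pi)=\|P^{\theta,\pi}-P^{\theta^*,\pi}\|_1$. Then
$$\Delta(\theta,\pi)\le2\gamma\sum_{h=0}^{H-1}e_h(\theta,\pi),\qquad \max_h e_h(\theta,\pi)\le3\gamma\,\Delta(\theta,\pi).$$

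The operator (3.1) need not be a low-degree polynomial in $\theta$, because it contains an inverse. For $m\ge1$, let $\tilde{\mathbb F}_h^{\theta,\pi}$ be the operator obtained by keeping only the terms $t<m$ in (2.1), with $\tilde{\mathbb F}_0^{\theta,\pi}=\mathbb F_0^{\theta,\pi}$. Put
$$D=1+d_sd_o\binom{d_o+m}{m}. \tag{3.2}$$

**Lemma 3.2.** We have $\|\tilde{\mathbb F}_h^{\theta,\pi}\|\le2\gamma$ and $\|\tilde{\mathbb F}_h^{\theta,\pi}-\mathbb F_h^{\theta,\pi}\|\le2\gamma\alpha^m$. Moreover, $\tilde{\mathbb F}_h^{\theta,\pi}$ is a polynomial in $\theta$ whose coefficients are bounded operators. Its monomials lie in a set of size at most $D-1$ that does not depend on $\pi$.

### 3.2 Distribution Estimation

We estimate trajectory laws by the minimum distance method over a finite net of $\Theta$. Section B.3 gives the details.

**Lemma 3.3.** Let $\zeta,\delta_0\in(0,1)$. For any policy $\pi$, there is an estimator $\hat P$ that uses
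$$N_0=O\Big(\zeta^{-2}\big(H(d_s+d_o)\log(60H/\zeta)+\log(1/\delta_0)\big)\Big)$$
episodes of $\pi$ and satisfies $\|\hat P-P^{\theta^*,\pi}\|_1\le\zeta$ with probability at least $1-\delta_0$.

### 3.3 Optimistic Exploration

**Algorithm 1.** The inputs are the accuracy $\varepsilon$, confidence level $\delta$, radius $\zeta$, and number of iterations $K$. Set $\Theta_1=\Theta$. For $k=1,\dots,K$:

1. Choose $\theta_k\in\Theta_k$ and $\pi_k$ such that $J(\theta_k,\pi_k)\ge\sup_{\theta\in\Theta_k,\pi}J(\theta,\pi)-\varepsilon/2$.
2. Run $\pi_k$ and form the estimator $\hat P_k$ of Lemma 3.3 with $\delta_0=\delta/K$.
3. If $\|P^{\theta_k,\pi_k}-\hat P_k\|_1\le\varepsilon/(2H)$, return $\pi_k$.
4. Set $\Theta_{k+1}=\{\theta\in\Theta_k:\|P^{\theta,\pi_k}-\hat P_k\|_1\le\zeta\}$.

If $\Theta_k$ becomes empty or the loop ends, return any policy. As in the works cited above, the optimization steps are treated as oracles. We make no claim about running time.

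## 4 Theoretical Results

Section 4.1 states the two sides of the threshold. Section 4.2 presents the three lemmas on which their proofs rest.

### 4.1 Sample Efficiency and Hardness

**Theorem 4.1** (Upper Bound). Suppose that Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1)$. For $m\ge1$, define $D$ by (3.2) and set
$$K_0=\big\lceil5D\log_2(48\gamma^2H^2D/\varepsilon)\big\rceil,\qquad K=HK_0,\qquad\zeta=\frac{\varepsilon}{192\gamma^2H^2\sqrt{K_0}} .$$
If $\alpha^m\le\zeta$, then Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses
$$\tilde O\big(\gamma^4H^6(d_s+d_o)D^2/\varepsilon^2\big)$$
episodes.

**Corollary 4.2.** Let $Q=2\gamma Hd_sd_o/\varepsilon$. The following numbers of episodes suffice.

1. If $\alpha=0$, then $\mathrm{poly}(\gamma,H,d_s,d_o)\cdot\tilde O(1/\varepsilon^2)$.
2. If $d_o\ge2$ and $\alpha\le d_o^{-1/2-c}$ with $c>0$, then $Q^{C}\log(2/\delta)$, where $C$ depends only on $c$.
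3. For any $\alpha\le1/2$, then $(d_o+1)^{O(\alpha^2d_o+\log Q)}\log(2/\delta)$.

None of these bounds involves the rank of the POMDP or the size of $\mathcal S$, $\mathcal O$, or $\mathcal A$. Our main result shows that the exponent $1/2$ in the second statement cannot be lowered.

**Theorem 4.3** (Lower Bound). For every $c\in(0,1/2)$ there is a constant $C$ with the following property. For arbitrarily large $d$, there is a class of finite POMDPs with two actions that satisfies Assumptions 2.1 and 2.2 with
$$d_o=d,\qquad d_s\le d^{C},\qquad d^{1/C}\le H\le d,\qquad\gamma=5,\qquad\alpha=d^{-1/2+c}.$$
Any algorithm that returns a $1/2$-optimal policy with probability at least $1/2$ on every member of the class needs at least $2^{H-2}-2$ episodes.

If $c>1/4$, the class can be chosen so that, in addition, $\mathcal S\subseteq\mathcal O$ and $\mathcal E_h^\theta(s\mid s)\ge1-d^{-1/2+c}$ for all $h$, $s$, and $\theta$.

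Take $c=3/10$. With perfect observations, the latent dynamics form a linear mixture MDP and are learnable from $\mathrm{poly}(d)$ episodes. Corrupting each observation with probability at most $d^{-1/5}$, by noise from a known $d$-dimensional linear family, makes the sample complexity exponential in the horizon. Hence linearity of the kernels cannot replace the low-rank assumption in the theory of undercomplete POMDPs.

The two theorems determine the exponent of the threshold. They do not determine the optimal polynomial degree below it, or the exact complexity when $\alpha=d_o^{-1/2+o(1)}$.

### 4.2 Proof Sketch

In each unsuccessful iteration of Algorithm 1, the selected model has a large error under the current policy and small errors under all earlier policies. By Lemma 3.2, linear tests of these errors form a matrix that is close to having rank $D$. The first lemma, a form of the standard elliptical potential argument, limits the size of such a matrix.

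**Lemma 4.4** (Rank). Let $\Lambda,\varepsilon'>0$ satisfy $X:=D\Lambda/\varepsilon'\ge16$, and let $K_0=\lceil5D\log_2X\rceil$. There is no $K_0\times K_0$ matrix $G$ of rank at most $D$ with
$$|G_{jk}|\le\Lambda\ \text{ for all }j,k,\qquad G_{kk}\ge\varepsilon'\ \text{ for all }k,\qquad|G_{jk}|\le\varepsilon'/\sqrt{2K_0}\ \text{ for }j<k .$$

For the lower bound, let $\mathrm{lcp}(x,y)\in\{0,\dots,n\}$ be the length of the longest common prefix of $x,y\in\{0,1\}^n$. Here $x$ will hold the agent's actions and $y$ an unknown key. The second lemma computes $\mathrm{lcp}$ with error probability $\rho$ using functions of $y$ from a space of dimension about $\rho^{-2}$. This exponent is what makes the threshold sharp. We write $\mathsf h$ for the binary entropy.

**Lemma 4.5** (Hashing). Let $b\ge64$ be an integer, let $n\ge8$ be a power of two, and put
$$\vartheta=\mathsf h(4/b)+1/b,\qquad\rho=2n^{-(1-\vartheta)b^2}.$$
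There are $M\in\mathbb N$ and maps $\mathrm{out}_v:\{0,1\}^n\times\{0,1\}^n\to\{0,\dots,n\}$, indexed by seeds $v\in[M]$, with two properties.

1. For every $(x,y)$, at most $\rho M$ seeds have $\mathrm{out}_v(x,y)\ne\mathrm{lcp}(x,y)$.
2. The functions $y\mapsto\mathbf 1\{\mathrm{out}_v(x,y)=i\}$ and $y\mapsto y_t\mathbf 1\{\mathrm{out}_v(x,y)=i\}$, over all $x,v,i,t$, span a space $V$ of dimension at most $n^{2b^2+3}$.

Summing over $i$ shows that $V$ contains the constants and the coordinates $y_t$. The third lemma stores $\mathrm{lcp}(x,y)$ in a latent state so that the dynamics can read it without error, while the observation carries no information.

**Lemma 4.6** (Concealment). In the setting of Lemma 4.5, let $\ell\ge1$ be an integer and put
$$q=\Big(\frac{\rho}{n+1}\Big)^{1/(\ell+1)},\qquad\eta=\frac{(n+5)\rho}{q}.$$
Suppose that $q\le1/(4n+4)$ and $\eta\le1/4$. Then there are a finite set $\mathcal X$, a distribution $P_\circ$ on $\mathcal X\cup\{\bot\}$, and an operator $\mathbb Z$ with $\|\mathbb Z\|\le5$ for which the following holds. For every $(x,y)$, there are distributions $\nu_0,\dots,\nu_n$ on $\mathcal X$, a map $\mathrm{dec}:\mathcal X\to\{0,\dots,n\}$, and a kernel $\mathcal E$ from $\mathcal X$ to $\mathcal X\cup\{\bot\}$, with emission operator $\mathbb O$, such that:

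1. For $j=\mathrm{lcp}(x,y)$, we have $\mathrm{dec}=j$ on the support of $\nu_j$, and $\mathbb O\nu_j=P_\circ$.
2. We have $\|I-\mathbb Z\mathbb O\|\le2\eta$. If $\ell=1$, then also $\mathcal E(s\mid s)\ge1-\eta$ for all $s$.
3. For fixed $x$, as functions of $y$, the entries of $\mathcal E$ lie in $V$, the entries of each $\nu_j$ lie in $V^\ell$, and each $\mathbf 1\{\mathrm{dec}(s)=j\}$ lies in $V^{2\ell}$.

Section C derives both theorems from these lemmas.

## 5 Concealing a Lock with Linear Observation Noise

This section constructs the objects of Lemma 4.6, and Section D.3 verifies their properties. We fix $(x,y)$ and suppress it from the notation. We call the elements of $\{0,\dots,n\}$ labels, and we call $\mathrm{lcp}(x,y)$ the true label.

The state is usually a list of $\ell$ seeds, at least one of which outputs the true label. Lists on which all seeds fail never occur, so the observation noise must supply them. Rare auxiliary states, which carry the true label explicitly, do this one seed at a time. Each entry of the emission kernel then tests only one seed, which keeps the kernel linear.

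**Duels.** In a duel between labels $i<i'$, the winner is $i$ if $x_{i+1}\ne y_{i+1}$, and $i'$ otherwise. The true label wins every duel it enters. Define
$$g_i(v)=\mathbf 1\{\mathrm{out}_v\ne i\text{ and }i\text{ wins against }\mathrm{out}_v\},\qquad\bar g_i=\frac1M\sum_vg_i(v),\qquad f_i=\frac1M\sum_v\mathbf 1\{\mathrm{out}_v=i\}.$$
If $\mathrm{out}_v$ is the true label, then $g_i(v)=0$ for every $i$. Therefore
$$\bar g_i\le\rho\ \text{ for every label }i,\qquad g_j(v)=\mathbf 1\{\mathrm{out}_v\ne j\}\ \text{ for the true label }j. \tag{5.1}$$
For a word $u\in[M]^t$, write $|u|=t$ and $g_i(u)=g_i(u_1)\cdots g_i(u_t)$. The empty word has $g_i(\emptyset)=1$.

**States.** Let $\beta_t=q^{\ell-t}$ for $0\le t\le\ell$, and let $p(i,u)=\beta_{|u|}M^{-|u|}$. A tag is either a pair $(i,u)$ with $1\le|u|\le\ell-1$, which has label $i$ and weight $p(i,u)$, or the unlabelled symbol $\circ$, which has weight
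$$p(\circ)=1-\beta_0-(n+1)\sum_{t=1}^{\ell-1}\beta_t\ \ge\ 1-2(n+1)q\ \ge\ \tfrac12 .$$
The set $\mathcal X$ consists of two kinds of states:

- *seed states* $s=(z,w)$, where $z$ is a tag and $w\in[M]^\ell$, with weight $p(s)=p(z)M^{-\ell}$;
- *auxiliary states* $\langle i,u\rangle$ with $0\le|u|\le\ell-1$, and $\langle i,*\rangle$, for each label $i$.

For any label $j$, the seed states whose tag does not have label $j$ have total weight
$$W=p(\circ)+n\sum_{t=1}^{\ell-1}\beta_t\le1 .$$
For a seed state $s=(z,w)$, let $w_j(s)=u$ if $z=(j,u)$ for some $u$, and let $w_j(s)=w$ otherwise.

**State distributions.** For each label $j$, define
$$\nu_j(s)=p(s)\big(1-g_j(w_j(s))\big),\qquad\nu_j\langle j,u\rangle=p(j,u)\,g_j(u),\qquad\nu_j\langle j,*\rangle=W\bar g_j^{\,\ell}, \tag{5.2}$$
where $s$ ranges over seed states. Auxiliary states with other labels have mass zero.

**Decoder.** On an auxiliary state, $\mathrm{dec}$ returns its label. On a seed state $(z,w)$, it lists $\mathrm{out}_{w_1},\dots,\mathrm{out}_{w_\ell}$ and the label of $z$, if there is one. It then removes repetitions and returns the survivor of successive duels.

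**Emission kernel.** Let $\mathbb N$ be the matrix that sends each seed state $((i,u),w)$ to $\langle i,u\rangle$ and all other states to zero. Let $\mathbb D$ be the matrix with the following rates, where rates between the same two states add.

- **(a)** For each label $i$ and seed state $s$, write $w_i(s)=uv$, where $v$ is the last seed. The state $\langle i,u\rangle$ sends to $s$ at rate $p(s)g_i(v)/p(i,u)$. If the tag of $s$ is $(i',u')$ with $i'\ne i$, it also sends to $\langle i',u'\rangle$ at that rate.
- **(b)** Every state sends to each $\langle i,\emptyset\rangle$ at rate $\beta_0(1-f_i)$. In addition, $\langle i,\emptyset\rangle$ sends to itself at rate $\rho-\bar g_i$, and to each $\langle i',\emptyset\rangle$ with $i'\ne i$ at rate $\rho+M^{-1}\sum_vg_i(v)\mathbf 1\{\mathrm{out}_v=i'\}$.
- **(c)** The state $\langle i,u\rangle$ with $|u|=t$ sends to $\langle i,*\rangle$ at rate $W(\rho-\bar g_i)\rho^{\ell-1-t}/\beta_t$. In addition, $\langle i,\emptyset\rangle$ sends to each $\langle i',*\rangle$ with $i'\ne i$ at rate $W\rho^\ell/\beta_0$.

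Let $\lambda=1/(1+\eta)$ if $\ell=1$, and $\lambda=1/(2+\eta)$ otherwise. For $s,s'\in\mathcal X$, set
$$\mathcal E(s'\mid s)=\lambda\,(I+\mathbb N+\mathbb D)(s'\mid s), \tag{5.3}$$
and give the remaining probability to $\bot$. Finally, let $\mathbb Z$ discard the coordinate $\bot$ and then apply $\lambda^{-1}(I-\mathbb N)$.

## A Examples

Each emission model below can be combined with any linear mixture of transition kernels.

**Known emission kernel.** If $\mathbb O_h$ is known and has a left inverse of norm $\gamma$, then $d_o=1$ and $\alpha=0$. The identity kernel gives linear mixture MDPs.

**Occasional exact readings.** Suppose that the state is reported with a known probability $1/\gamma$. Otherwise, the observation lies in a separate alphabet and follows an arbitrary unknown linear kernel. Restricting to the reported states and multiplying by $\gamma$ gives $\alpha=0$.

**Rare errors.** Suppose that $\mathcal S\subseteq\mathcal O$ and $\mathcal E_h^\theta(s\mid s)\ge1-\eta$, with $\eta\le1/4$. Restriction to $\mathcal S$ gives $\gamma=1$ and $\alpha=2\eta$.

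## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

We drop $\pi$ from the notation. The operator $\mathbb F_h^\theta$ acts in three stages. It applies $\mathbb Z_h^\theta$ to the last coordinate. It then applies the Markov kernel that takes $(o_{1:h-1},s_h)$ to $(o_{1:h},s_{h+1})$. Finally, it applies $\mathbb O_{h+1}^\theta$ to the last coordinate.

Since $\mathbb Z_h^\theta\mathbb O_h^\theta=I$, we have $\mathbb F_h^\theta P_h^\theta=P_{h+1}^\theta$. In a product of consecutive operators, every inverse except the first cancels an emission operator. The product is thus $\mathbb Z_h^\theta$ followed by a Markov kernel, so
$$\|\mathbb F_{h'}^\theta\cdots\mathbb F_h^\theta\|\le2\gamma\qquad\text{for }1\le h\le h'\le H-1.$$

The first inequality now follows from the telescoping identity
$$P_H^\theta-P_H^{\theta^*}=\sum_{h=0}^{H-1}\mathbb F_{H-1}^\theta\cdots\mathbb F_{h+1}^\theta\big(\mathbb F_h^\theta P_h^{\theta^*}-P_{h+1}^{\theta^*}\big).$$
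For the second, marginalization contracts the $\ell^1$-norm, and hence
$$e_h\le\big\|\mathbb F_h^\theta(P_h^{\theta^*}-P_h^\theta)\big\|_1+\big\|P_{h+1}^\theta-P_{h+1}^{\theta^*}\big\|_1\le(2\gamma+1)\Delta\le3\gamma\Delta.\qquad\square$$

### B.2 Proof of Lemma 3.2

The retained part of (2.1) has norm at most $\gamma/(1-\alpha)$, and the discarded part has norm at most $\gamma\alpha^m/(1-\alpha)$. The remaining stages of (3.1) are Markov kernels. This proves both norm bounds.

The truncated inverse has degree at most $m-1$ in $\theta_h^{\mathcal E}$. Therefore $\tilde{\mathbb F}_h^{\theta,\pi}$ is linear in $\theta_h^{\mathcal T}$, linear in $\theta_{h+1}^{\mathcal E}$, and of degree at most $m$ in $\theta_h^{\mathcal E}$. There are $D-1$ such monomials. Each coefficient is a finite linear combination of compositions of Markov kernels and $\mathbb Z_h$, so it is bounded. For $h=0$, the operator is bilinear in $\theta_0^{\mathcal T}$ and $\theta_1^{\mathcal E}$. $\square$

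### B.3 Proof of Lemma 3.3

Give each space of kernels the norm $\sup\|\cdot\|_1$, with the supremum over the conditioning variables. The candidate kernels lie in its unit ball. In dimension $d$, this ball can be partitioned into at most $(60H/\zeta)^d$ sets of diameter at most $\zeta/(12H)$.

Take the product of these partitions over all $2H$ kernels, and choose one model from each cell that meets $\Theta$. The resulting set $\Theta_0$ satisfies
$$\log|\Theta_0|\le H(d_s+d_o)\log(60H/\zeta).$$
Replacing the kernels one at a time shows that some $\theta\in\Theta_0$ has $\Delta(\theta,\pi)\le\zeta/6$ for every $\pi$.

We use Theorem 6.3 of Devroye and Lugosi (2001). Given finitely many distributions $P_i$ and samples from $P$, the minimum distance estimate satisfies
$$\|\hat P-P\|_1\le3\min_i\|P_i-P\|_1+4\epsilon_0,$$
where $\epsilon_0$ is the largest difference between the empirical and true probabilities of the sets $\{P_i>P_j\}$.

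Apply this to $\{P^{\theta,\pi}:\theta\in\Theta_0\}$ with $N_0=\lceil32\zeta^{-2}\log(2|\Theta_0|^2/\delta_0)\rceil$. By Hoeffding's inequality and a union bound, $\epsilon_0\le\zeta/8$ with probability at least $1-\delta_0$. $\square$

## C Proofs for Section 4.1

### C.1 Proof of Theorem 4.1

Each iteration uses fresh episodes. Thus, with probability at least $1-\delta$, every estimate satisfies $\|\hat P_k-P^{\theta^*,\pi_k}\|_1\le\zeta$. We work on this event. Then $\theta^*\in\Theta_k$ for all $k$, and
$$\Delta(\theta_k,\pi_j)\le2\zeta\qquad\text{for }j<k. \tag{C.1}$$

If the algorithm returns $\pi_k$ in step 3, then $\Delta(\theta_k,\pi_k)\le\varepsilon/(2H)+\zeta\le\varepsilon/H$. The total reward lies in $[0,H]$, so $|J(\theta_k,\pi_k)-J(\theta^*,\pi_k)|\le\varepsilon/2$. By the optimistic choice in step 1, $\pi_k$ is $\varepsilon$-optimal.

Suppose instead that the test in step 3 fails in all $K$ iterations. Then $\Delta(\theta_k,\pi_k)\ge\varepsilon/(4H)$ for every $k$. Put $\varepsilon'=\varepsilon/(16\gamma H^2)$. By Lemma 3.1, each iteration has a step $h$ with $e_h(\theta_k,\pi_k)\ge2\varepsilon'$. Some $h$ occurs for at least $K_0$ iterations. Keep $K_0$ of them and renumber them in order.

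Let $\xi_j$ be the sign of $\mathbb F_h^{\theta_j,\pi_j}P_h^{\theta^*,\pi_j}-P_{h+1}^{\theta^*,\pi_j}$, and define
$$G_{jk}=\big\langle\xi_j,\ \tilde{\mathbb F}_h^{\theta_k,\pi_j}P_h^{\theta^*,\pi_j}-P_{h+1}^{\theta^*,\pi_j}\big\rangle .$$
By Lemma 3.2, each row is a linear combination of the same $D-1$ monomials in $\theta_k$ and a constant. Hence $G$ has rank at most $D$. Also $|G_{jk}|\le2\gamma+1\le3\gamma$.

Since $\alpha^m\le\zeta$, the diagonal satisfies $G_{kk}\ge2\varepsilon'-2\gamma\zeta\ge\varepsilon'$. For $j<k$, Lemma 3.1 and (C.1) give
$$|G_{jk}|\le e_h(\theta_k,\pi_j)+2\gamma\zeta\le8\gamma\zeta=\frac{2\varepsilon'}{3\sqrt{K_0}}\le\frac{\varepsilon'}{\sqrt{2K_0}} .$$
This contradicts Lemma 4.4 with $\Lambda=3\gamma$.

The number of episodes is at most $KN_0$, which gives the stated bound. $\square$

### C.2 Proof of Corollary 4.2

For the first statement, take $m=1$.

For the others, write $B_m=\binom{d_o+m}{m}\le(d_o+1)^m$. Then $K_0=O(d_sd_oB_m\,m\log Q)$. There is therefore an absolute constant $C_0$ such that $\alpha^m\le\zeta$ whenever
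$$m\,\alpha^{2m}B_m\le Q^{-C_0}. \tag{C.2}$$

For the second statement, we may assume $c\le1$. Since $B_m\le\sum_{t\le m}d_o^t\le2d_o^m$ and $md_o^{-cm}\le1/c$, the left side of (C.2) is at most $(2/c)d_o^{-cm}$. The least $m$ that makes this at most $Q^{-C_0}$ satisfies $d_o^m\le d_o(2Q^{C_0}/c)^{1/c}$. Thus $D$ is polynomial in $Q$.

For the third statement, use $B_m\le(e(1+d_o/m))^m$. If $m\ge16\alpha^2d_o$, then $\alpha^{2m}B_m\le(5e/16)^m$, and $5e/16<1$. So (C.2) holds for some $m=O(\alpha^2d_o+\log Q)$. $\square$

### C.3 Proof of Theorem 4.3

**Parameters.** Choose $\ell$ with $\ell/(2\ell+2)>1/2-c$, taking $\ell=1$ if $c>1/4$. Since $\vartheta\to0$ as $b\to\infty$, we can fix $b\ge64$ such that
$$(1-\vartheta)b^2\ge\ell+2,\qquad\frac{\ell}{\ell+1}(1-\vartheta)b^2-2\ \ge\ \Big(\frac12-c\Big)(2b^2+3).$$
Let $n$ be a large power of two, and put $d=n^{2b^2+3}$ and $H=n+1$. For large $n$, the first inequality gives $q\le1/(4n+4)$. The second gives
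$$2\eta=2(n+5)(n+1)^{\frac1{\ell+1}}\rho^{\frac{\ell}{\ell+1}}\le n^{2-\frac{\ell}{\ell+1}(1-\vartheta)b^2}\le d^{-1/2+c}\le\tfrac12 .$$
So Lemma 4.6 applies.

**The POMDPs.** The actions are $\{0,1\}$, and there is one model for each key $a^\star\in\{0,1\}^n$. At step $h\le n$, a state is a pair $(a_{1:h-1},s)$ with $s\in\mathcal X$. At such a state, we use the objects of Lemma 4.6 for the strings
$$x^h=(a_1,\dots,a_{h-1},0,\dots,0),\qquad y^h=(a_1^\star,\dots,a_{h-1}^\star,0,\dots,0).$$
The observation consists of $a_{1:h-1}$ and a symbol drawn from $\mathcal E(\cdot\mid s)$. Initially, $s\sim\nu_n$.

After action $a_h$, define
$$j'=\begin{cases}h-1,&\text{if }\mathrm{dec}(s)=n\text{ and }a_h\ne a_h^\star,\\ \mathrm{dec}(s),&\text{otherwise.}\end{cases}$$
If $h<n$, the next state is $(a_{1:h},s')$, where $s'$ is drawn from the distribution $\nu_{j'}$ for the strings $(x^{h+1},y^{h+1})$. If $h=n$, the next state is *win* when $j'=n$, and *lose* otherwise. This last state is observed exactly. The only nonzero reward is $1$ for observing *win*.

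**The assumptions.** Applying $\mathbb Z$ separately for each $a_{1:h-1}$, and the identity at the last step, verifies Assumption 2.2. For $\ell=1$, the second part of Lemma 4.6 also gives the final claim of the theorem.

Let $V_h$ be the space of functions $a^\star\mapsto f(y^h)$ with $f\in V$. As functions of the key, the emission probabilities at step $h$ lie in $V_h$, which has dimension at most $d$. The transition probabilities lie in $(V_h+V_{h+1})^{3\ell+1}$: the decoder contributes $2\ell$ factors, the bit $a_h^\star$ contributes one, and $\nu_{j'}$ contributes $\ell$. The initial law does not depend on the key.

Expand these probabilities in bases of the respective spaces. The coefficients are known features, and the basis functions evaluated at $a^\star$ are the parameters. Thus Assumption 2.1 holds with $d_o=d$ and $d_s\le(2d)^{3\ell+1}$, after padding with zero features if necessary.

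**What the agent sees.** We claim that, given all earlier states, observations, and actions, the component $s$ at step $h\le n$ has law $\nu_j$ with $j=\mathrm{lcp}(x^h,y^h)$. This holds for $h=1$. If it holds at step $h$, then $\mathrm{dec}(s)=j$ almost surely. Hence $j'=\mathrm{lcp}(x^{h+1},y^{h+1})$, which proves the claim at the next step.

By the first part of Lemma 4.6, each of the first $n$ symbols has law $P_\circ$ given the past, for every key and policy. The last observation is *win* exactly when $a_{1:n}=a^\star$. In particular, the optimal value is $1$.

**The bound.** Draw $a^\star$ uniformly, and consider an algorithm that uses $N$ episodes. Couple it with a run in which all symbols are drawn from $P_\circ$ and every episode ends in *lose*. The second run is independent of $a^\star$, and the two runs agree unless it plays the key. This happens with probability at most $N2^{-n}$.

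For any output policy, even a randomized one, the law of $a_{1:n}$ does not depend on the key. Its value is therefore at least $1/2$ for at most two keys. The average success probability is at most $(N+2)2^{-n}$, so success probability $1/2$ requires $N\ge2^{n-1}-2=2^{H-2}-2$. $\square$

## D Proofs for Section 4.2

### D.1 Proof of Lemma 4.4

Suppose that $G$ exists. Choose a basis of its column space, among its columns, with maximal volume. By Cramer's rule, every column has coefficients in $[-1,1]$ in this basis. After padding with zeros, we can write $G_{jk}=\langle x_j,w_k\rangle$ with $x_j\in[-\Lambda,\Lambda]^D$ and $w_k\in[-1,1]^D$.

Let $\mu=\varepsilon'^2/(2D)$ and $\Sigma_k=\mu I+\sum_{j<k}x_jx_j^\top$. Then
$$w_k^\top\Sigma_kw_k\le\mu D+\sum_{j<k}G_{jk}^2\le\varepsilon'^2 .$$
Since $G_{kk}\ge\varepsilon'$, the Cauchy–Schwarz inequality gives $x_k^\top\Sigma_k^{-1}x_k\ge1$. Hence $\det\Sigma_{k+1}\ge2\det\Sigma_k$. Bounding the final determinant through its trace, we obtain
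$$2^{K_0}\le\big(1+K_0\Lambda^2/\mu\big)^D\le\big(1+12X^2\log_2X\big)^D\le X^{4D}.$$
This contradicts $K_0\ge5D\log_2X$. $\square$

### D.2 Proof of Lemma 4.5

Write $n=2^k$, $B=b^2k$, and $i=\mathrm{lcp}(x,y)$.

**The procedure.** A seed consists of $B$ independent uniform vectors in $\{0,1\}^n$. A *comparison* at prefix length $t$ uses the next vector to compute one parity of $x_{1:t}$ and the same parity of $y_{1:t}$. The prefix is empty if $t\le0$. Equal prefixes always give the same bit. Unequal prefixes give different bits with conditional probability $1/2$.

A *query* repeats comparisons at one prefix length. It answers "unequal" at the first disagreement, and "equal" after $b$ agreements.

Maintain a position $j$ and a scale $\sigma$, initially $j=n$ and $\sigma=k$. Repeatedly query the prefix length $j-2^\sigma+1$ and update as follows.

- On "unequal", replace $j$ by $j-2^\sigma$. If this is the second consecutive "unequal" at the current scale, increase $\sigma$ by one.
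- On "equal", replace $\sigma$ by $\max\{\sigma-1,0\}$.

Stop after $B$ comparisons and output $j$.

An "unequal" answer is always correct, so $j\ge i$ throughout. Once $j=i$, the position never changes. The scale never exceeds $k$, since two "unequal" answers at scale $k$ would reduce $j$ by $2n$.

**There are few disagreements.** The number $E$ of "equal" answers is at most $B/b$. The scale starts at its maximum, so it increases at most $E$ times. A maximal run of $u$ "unequal" answers causes $\lfloor u/2\rfloor$ increases, and there are at most $E+1$ such runs. The number of disagreements is therefore at most $3E+1\le4B/b$. Put
$$L=\sum_{u\le4B/b}\binom Bu\le2^{B\mathsf h(4/b)} .$$

**The error probability.** While $j>i$, a query concerns equal prefixes only if $2^\sigma>j-i$, which forces $\sigma\ge1$. After such a query, the scale drops. It can never return to $\sigma$, because two "unequal" answers at scale $\sigma-1$ would take $j$ below $i$. Hence at most $k$ queries, and at most $bk=B/b$ comparisons, concern equal prefixes while $j>i$.

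List the outcomes of the comparisons on unequal prefixes in order, and extend the list with independent fair bits. The list is a sequence of independent fair bits. If the output is wrong, its first $B-B/b$ entries contain at most $4B/b$ disagreements. This has probability at most
$$L\,2^{-B+B/b}\le2^{-(1-\vartheta)B}=\rho/2 .$$

**Few seeds suffice.** Draw $M=\lceil10n/\rho\rceil$ seeds independently. For a fixed pair $(x,y)$, the Chernoff bound shows that more than $\rho M$ of them err with probability at most $e^{-\rho M/6}\le e^{-5n/3}<4^{-n}$. By a union bound, some choice of seeds satisfies the first statement.

**The dimension.** Fix a seed. The transcript of a run is the list of its $B$ pairs of parity bits. It is determined by the bits computed from $y$ and the positions of the disagreements. Thus at most $2^BL\le n^{(1+\vartheta)b^2}$ transcripts occur over all inputs.

A transcript $\tau$ determines the output and all queried prefix lengths. The indicator that $(x,y)$ produces $\tau$ therefore factors as $\chi'_\tau(x)\chi_\tau(y)$. It follows that $V$ lies in the span of the functions $\chi_\tau(y)$ and $y_t\chi_\tau(y)$, over all seeds, transcripts, and $t$. Since $M\le6n^{1+(1-\vartheta)b^2}$ and $n\ge8$,
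$$\dim V\le(n+1)M\,n^{(1+\vartheta)b^2}\le6(n+1)n^{2b^2+1}\le n^{2b^2+3}.\qquad\square$$

### D.3 Proof of Lemma 4.6

We use the construction of Section 5.

**Each $\nu_j$ is a distribution.** This must hold whether or not $j$ is the true label. The seed states whose tag does not have label $j$ have total mass $W(1-\bar g_j^{\,\ell})$. Together with $\langle j,*\rangle$, they have mass $W$. For $|u|\ge1$, the seed states with tag $(j,u)$ and the state $\langle j,u\rangle$ together have mass $p(j,u)$. Finally, $\langle j,\emptyset\rangle$ has mass $\beta_0$. The total is $W+\sum_{t=1}^{\ell-1}\beta_t+\beta_0=1$.

**The kernel is valid and calibrated.** All rates are nonnegative by (5.1). Put $\kappa=\rho/q$. The definition of $q$ gives
$$\kappa=(n+1)\beta_0\le1,\qquad(n+1)\rho\le\kappa .$$
We bound the total rate out of an arbitrary state under each rule.

- *Rule (a).* Fix $i$, a word $u$ of length $t$, and a seed $v$. The seed states with $w_i(s)=uv$ have total weight at most $\beta_{t+1}M^{-t-1}$. The total rate out of $\langle i,u\rangle$ is therefore at most $2\bar g_i\beta_{t+1}/\beta_t\le2\kappa$.
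- *Rule (b).* The first rates sum to at most $(n+1)\beta_0=\kappa$. The additional rates sum to $(\rho-\bar g_i)+n\rho+\bar g_i\le\kappa$.
- *Rule (c).* The total is at most $\kappa^{\ell-t}+n\kappa^\ell\le(n+1)\kappa$.

Thus $\|\mathbb D\|\le(n+5)\kappa=\eta$. We have $\|\mathbb N\|\le1$, and $\mathbb N=0$ when $\ell=1$. So (5.3) defines a probability kernel, and for $\ell=1$ it satisfies $\mathcal E(s\mid s)\ge\lambda\ge1-\eta$.

Since $\mathbb N^2=0$,
$$\mathbb Z\mathbb O=(I-\mathbb N)(I+\mathbb N+\mathbb D)=I+(I-\mathbb N)\mathbb D .$$
Hence $\|I-\mathbb Z\mathbb O\|\le2\eta$. The operator $\mathbb Z$ does not depend on $(x,y)$, and $\|\mathbb Z\|\le2/\lambda\le5$.

**Decoding is exact.** Now let $j$ be the true label. Every auxiliary state in the support of $\nu_j$ has label $j$. A seed state $(z,w)$ in the support either has a tag with label $j$, or satisfies $g_j(w)=0$. In the latter case, some seed in $w$ outputs $j$, by (5.1). In both cases $j$ is on the decoder's list, and it wins all its duels.

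**The observation law is constant.** We compute $\mu=(I+\mathbb N+\mathbb D)\nu_j$ for the true label $j$. Among the auxiliary states, only those with label $j$ contribute.

1. For a seed state $s$ with $w_j(s)=uv$, rule (a) gives
$$\mu(s)=p(s)\big(1-g_j(uv)\big)+p(j,u)g_j(u)\cdot\frac{p(s)g_j(v)}{p(j,u)}=p(s).$$

2. For $|u|\ge1$, the identity and $\mathbb N$ give
$$\mu\langle j,u\rangle=p(j,u)g_j(u)+p(j,u)\big(1-g_j(u)\big)=p(j,u).$$

3. For $|u|\ge1$ and $i\ne j$, the matrix $\mathbb N$ and the second part of rule (a) give
$$\mu\langle i,u\rangle=\sum_{w\in[M]^\ell}p(i,u)M^{-\ell}\big[(1-g_j(w))+g_j(w)\big]=p(i,u).$$

4. By (5.1), $\bar g_j=1-f_j$, and $M^{-1}\sum_vg_j(v)\mathbf 1\{\mathrm{out}_v=i\}=f_i$ for $i\ne j$. Rule (b) therefore gives
$$\mu\langle j,\emptyset\rangle=\beta_0+\beta_0(1-f_j)+\beta_0(\rho-\bar g_j)=\beta_0(1+\rho),$$
$$\mu\langle i,\emptyset\rangle=\beta_0(1-f_i)+\beta_0(\rho+f_i)=\beta_0(1+\rho)\qquad\text{for }i\ne j .$$

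5. The states $\langle j,u\rangle$ with $|u|=t$ have total mass $\beta_t\bar g_j^{\,t}$. Rule (c) therefore gives
$$\mu\langle j,*\rangle=W\bar g_j^{\,\ell}+W(\rho-\bar g_j)\sum_{t=0}^{\ell-1}\bar g_j^{\,t}\rho^{\ell-1-t}=W\rho^\ell .$$
It also gives $\mu\langle i,*\rangle=W\rho^\ell$ for $i\ne j$.

None of these values depends on $x$, $y$, or $j$. The distribution $\mathbb O\nu_j$ equals $\lambda\mu$ on $\mathcal X$ and puts the remaining mass on $\bot$. It is thus a fixed distribution $P_\circ$.

**Dependence on $y$.** Fix $x$. The outcome of a duel between two given labels is affine in one coordinate of $y$. Hence $g_i(v)\mathbf 1\{\mathrm{out}_v=i'\}$ lies in $V$ for every $i'$, and so does its sum $g_i(v)$ over $i'$. Every entry of $\mathcal E$ is a linear combination of these functions, the functions $f_i$, and constants. So it lies in $V$.

By (5.2), every entry of $\nu_j$ has degree at most $\ell$ in the functions $g_j(v)$, and so lies in $V^\ell$.

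Finally, the decoder reads $\ell$ outputs and holds at most $\ell$ duels. Summing over their possible results writes $\mathbf 1\{\mathrm{dec}(s)=j\}$ as a sum of products of at most $2\ell$ members of $V$. $\square$
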